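# Projections onto arbitrary closed sets and convergence to averaged second-order stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract** Second-order Augmented Lagrangian methods with constrained subproblems need an inner solver that preserves feasibility and reaches second-order stationary points. We give a randomized solver for every closed set onto which exact projections are available. For objective functions that are bounded below and have Lipschitz first and second derivatives, it finds, with high probability, a point that approximately satisfies an averaged second-order necessary condition. The number of projections is polynomial in the dimension and in the inverse tolerances, and it involves no geometric constant of the set. If the derivative of the projection, which exists almost everywhere, is also available, the number of oracle calls is polylogarithmic in the dimension. The averaged condition implies the weak second-order condition under the constraint qualification CCP2. The average cannot be removed: without it, exponentially many oracle calls are necessary, even for convex sets and fixed tolerances. With this solver and a compact lower-level set, feasible limit points of an Augmented Lagrangian method satisfy the weak second-order condition under cone continuity and weak constant rank.

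**Keywords** Augmented Lagrangian methods · Second-order stationary points · Projections · Oracle complexity

## 1 Introduction

An Augmented Lagrangian method penalizes some constraints and keeps the others, called lower-level constraints, in its subproblems. Birgin, Haeser, and Ramos [8] showed that second-order stationarity passes from the subproblems to the original problem, however the constraints are divided. They also identified what limits the use of their theorem. The inner solver must reach second-order stationary points without leaving the lower-level set, outside of which the objective function may be undefined, and few such solvers are known.

At first order, this difficulty has a general solution. The projected gradient method applies to every closed set [22], and it can serve as an inner solver [15]. At second order, the available methods depend on the structure of the set. There are methods for boxes [1], polyhedra [17], manifolds [9], and cones with a barrier [14]. Others minimize a nonconvex quadratic over the set, globally or within a prescribed factor [18,19], or are efficient when there are few inequalities [7]. Checking the corresponding strong form of stationarity is NP-hard [21]. The proximal approach of [11] requires weak convexity and a Moreau envelope that is smooth near stationary points.

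In this work we show that no structure is needed beyond the projection. Our stationarity condition says, roughly, that the Hessian dominates an average of Hessians of quadratics that have local minimizers at nearby feasible points. It holds at every local minimizer and does not refer to a description of the set. The results are the following.

1. Suppose that the objective function is bounded below and has Lipschitz first and second derivatives, with known constants. On every closed set, a feasible method satisfies the condition approximately, with high probability, after polynomially many projections (Theorem 3.2). With derivatives of the projection, the number of oracle calls is polylogarithmic in the dimension (Theorem 3.1). The bounds do not involve the number of constraints, their curvature, or any nondegeneracy constant.
2. If the average is restricted to one term, every randomized algorithm needs at least a constant times $2^{n/2}$ oracle calls on some convex body of $\mathbb R^n$ (Theorem 5.1).
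3. The condition implies the weak second-order condition (WSOC) under CCP2, the constraint qualification used in [8] (Theorem 2.2). It also covers semidefinite and rank constraints without strict complementarity. The solver yields a second-order Augmented Lagrangian method for every compact lower-level set with a projection (Theorem 4.1).

To the best of our knowledge, these are the first polynomial bounds for a second-order condition over arbitrary closed sets. The closest precedent is in unconstrained Lipschitz optimization. There, a small average of nearby gradients can be found efficiently [25], while a point near a small gradient cannot [16]. Our first two results form a second-order constrained counterpart of that pair. A hardness result for deterministic second-order algorithms on functions with Lipschitz gradients is given in [13].

The proofs borrow the forward-backward envelope [24], semijets and their behavior under inf-convolution [10], matrix multiplicative weights [5], and the classical device of revealing a hard instance one layer per query [20].

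Section 2 introduces the stationarity condition. Section 3 presents the method and its complexity. Section 4 deals with the Augmented Lagrangian. Section 5 contains examples and the lower bound. Conclusions are given in Section 6.

**Notation** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, and $A\preceq B$ means that $B-A$ is positive semidefinite. We write $\Pi(z)$, or $\Pi_\Omega(z)$, for any nearest point to $z$ in the closed set $\Omega$. The outer limit of a set-valued mapping is denoted by $\limsup$.

## 2 Second-order stationarity over a closed set

Consider the problem

$$\text{Minimize } F(x)\ \text{ subject to } x\in\Omega, \tag{P}$$

where $\Omega\subseteq\mathbb R^n$ is nonempty and closed, and $F$ is $C^2$ on an open set containing $\Omega$.

**Definition 2.1** (*Jets* [10]) For $y\in\Omega$, let $\mathcal J(y)$ be the set of pairs $(w,W)$, with $W$ symmetric, such that

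$$\langle w,d\rangle+\tfrac12 d^TWd\ge -o(\|d\|^2)\quad\text{as } d\to0,\ y+d\in\Omega .$$

The set $\mathcal J(y)$ is a cone, and it is preserved when a positive semidefinite matrix is added to $W$.

**Definition 2.2** (*ASOC*) A point $x^*\in\Omega$ satisfies the averaged second-order condition if

$$\langle\nabla F(x^*),y-x^*\rangle+\tfrac L2\|y-x^*\|^2\ge0\quad\text{for all } y\in\Omega \tag{1}$$

for some $L>0$, and

$$\nabla^2F(x^*)\in\operatorname{conv}\Big\{W : (\nabla F(x^*),W)\in\limsup_{\Omega\ni y\to x^*}\mathcal J(y)\Big\}. \tag{2}$$

**Definition 2.3** A point $x\in\Omega$ is $(\varepsilon,\gamma,\delta)$-stationary, with constant $L$, if

$$\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2\ge-\frac{\varepsilon^2}{8L}\quad\text{for all } y\in\Omega, \tag{3}$$

and there are finitely many points $y_i\in\Omega$, pairs $(w_i,W_i)\in\mathcal J(y_i)$, and weights $\pi_i\ge0$ with sum one such that

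$$\|y_i-x\|\le\delta,\quad \|w_i-\nabla F(x)\|\le5L\delta,\quad \|W_i\|\le11L,\quad \sum_i\pi_iW_i\preceq\nabla^2F(x)+\gamma I. \tag{4}$$

Condition (3) controls the projected gradient. Indeed, $x^+=\Pi(x-\nabla F(x)/(2L))$ minimizes $\langle\nabla F(x),y-x\rangle+L\|y-x\|^2$ over $\Omega$. The minimum is nonpositive, so (3) gives

$$2L\|x^+-x\|\le\varepsilon. \tag{5}$$

**Theorem 2.1** *Every local minimizer of* (P) *satisfies ASOC. Moreover, let $x^k\to x^*$, where $x^k$ is $(\varepsilon_k,\gamma_k,\delta_k)$-stationary for a function $F_k$, with a constant $L$ independent of $k$. If the tolerances tend to zero, $\nabla F_k(x^k)\to\nabla F(x^*)$, and $\nabla^2F_k(x^k)\to\nabla^2F(x^*)$, then $x^*$ satisfies ASOC.*

*Proof* At a local minimizer, Taylor's formula gives $(\nabla F(x^*),\nabla^2F(x^*))\in\mathcal J(x^*)$. This proves (2), and it proves (1) for $y$ near $x^*$. Increasing $L$ gives (1) for all $y$.

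For the second statement, (3) passes to the limit. By Carathéodory's theorem, the number of terms in (4) may be taken independent of $k$. The weights and matrices then converge along a subsequence. Adding the positive semidefinite matrix $\nabla^2F(x^*)-\sum_i\pi_iW_i$ to each limit $W_i$ gives (2). □

Next we relate ASOC to classical conditions. A $C^1$ vector field $V$ on an open set $U$ is *tangent to* $\Omega$ if its integral curve through each point of $\Omega\cap U$ stays in $\Omega$ for small positive and negative times. The second derivative of $F$ along these curves is

$$V^2F=V^T\nabla^2F\,V+\langle\nabla F,V'V\rangle .$$

**Lemma 2.1** *Let $V$ be tangent to $\Omega$ on $U$.*

(a) *If $x^*\in U$ satisfies ASOC, then $V^2F(x^*)\ge0$.*

(b) *Let $x$ be $(\varepsilon,\gamma,\delta)$-stationary, and let $U$ contain the closed ball of radius $\delta$ around $x$. If $\Gamma\ge1$ bounds the norms and the Lipschitz constants of $V$ and $V'V$ on this ball, then*
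$$V^2F(x)\ge-\Gamma^2\big(\gamma+27L\delta+\|\nabla F(x)\|\delta\big).$$

*Proof* Let $y\in\Omega\cap U$ and $(w,W)\in\mathcal J(y)$. Substituting the integral curve through $y$ into Definition 2.1 gives

$$V(y)^TWV(y)+\langle w,V'(y)V(y)\rangle\ge0. \tag{6}$$

This inequality is linear in $(w,W)$ and passes to limits, which proves (a).

For (b), write (6) for each term of (4). Replacing $y_i$ by $x$ and $w_i$ by $\nabla F(x)$ changes its left-hand side by at most $22L\Gamma^2\delta+5L\Gamma\delta+\Gamma\|\nabla F(x)\|\delta$. Now average and use the last inequality of (4). □

Suppose that $\Omega=\{x: h(x)=0,\ g(x)\le0\}$ with $C^2$ functions, and fix $x^*\in\Omega$. Let $c$ collect the equality constraints and the inequalities active at $x^*$. Following [2], let $K_2(x)$ be the set of pairs $(w,W)$ for which there is $\lambda$, nonnegative on the inequalities, such that

$$w+c'(x)^T\lambda=0\quad\text{and}\quad W+\sum_i\lambda_i\nabla^2c_i(x)\ \text{ is positive semidefinite on }\ker c'(x).$$

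WSOC means that $(\nabla F(x^*),\nabla^2F(x^*))\in K_2(x^*)$. CCP2 means that $\limsup_{x\to x^*}K_2(x)\subseteq K_2(x^*)$. The weak constant rank condition (WCR) [4] means that $c'$ has constant rank near $x^*$.

We use the following necessary condition from [2], called AKKT2. At a local minimizer $y$ of a $C^2$ problem, there are points $y^k\to y$ and multipliers, nonnegative on the inequalities and zero on those inactive at $y$, with two properties:

- The gradient of the Lagrangian at $y^k$ tends to zero. This property alone is called AKKT.
- The Hessian of the Lagrangian plus $o(1)I$ is positive semidefinite on the subspace orthogonal to the gradients, at $y^k$, of the constraints active at $y$.

**Theorem 2.2** *Let $x^*$ satisfy ASOC.*

(a) *If some $C^2$ description of $\Omega$ by equalities and inequalities satisfies CCP2 at $x^*$, then WSOC holds for that description.*

(b) *Suppose that $\Omega$ coincides near $x^*$ with $c^{-1}(K)$, where $K$ is any set and $c$ is a $C^2$ mapping of constant rank. If $\nabla F(x^*)+c'(x^*)^T\lambda=0$, then $\nabla^2F(x^*)+\sum_i\lambda_i\nabla^2c_i(x^*)$ is positive semidefinite on $\ker c'(x^*)$.*

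*Proof* (a) Let $(w,W)\in\mathcal J(y)$, with $y$ so close to $x^*$ that every constraint active at $y$ is active at $x^*$. For $\eta>0$, the quadratic with gradient $w$ and Hessian $W+\eta I$ at $y$ has a local minimum over $\Omega$ at $y$. By AKKT2, the pair $(w,W+\eta I)$ is a limit of elements of $K_2(y^k)$ with $y^k\to y$. A diagonal argument and CCP2 give $\limsup_{y\to x^*}\mathcal J(y)\subseteq K_2(x^*)$. Since $K_2(x^*)$ is convex, (2) implies WSOC.

(b) Given $d\in\ker c'(x^*)$, let $V(x)$ be the orthogonal projection of $d$ onto $\ker c'(x)$. By constant rank, $V$ is $C^1$. The mapping $c$ is constant along its integral curves, so $V$ is tangent to $\Omega$ and $V^2F=V^2(F+\lambda^Tc)$. The gradient of $F+\lambda^Tc$ vanishes at $x^*$, and Lemma 2.1(a) applies. □

By (1), $\nabla F(x^*)$ is nonnegative on the tangent cone. Hence part (b) also gives WSOC under WCR and Guignard's constraint qualification.

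## 3 A feasible second-order method

In this section we assume that constants $L>0$ and $M\ge0$ are known such that, whenever $x$ and $x+d$ belong to $\Omega$,

$$\|\nabla^2F(x)\|\le L,\qquad F(x+d)-F(x)-\langle\nabla F(x),d\rangle\le\min\Big\{\tfrac L2\|d\|^2,\ \tfrac12d^T\nabla^2F(x)d+\tfrac M6\|d\|^3\Big\}. \tag{7}$$

This holds if $\nabla F$ and $\nabla^2F$ are Lipschitz on an open convex set containing $\Omega$. We also assume that $\Delta=F(x^0)-\inf_\Omega F$ is finite, where $x^0\in\Omega$ is given. Arithmetic is exact.

Second-order information about $\Omega$ comes from the finite convex function

$$p(z)=\max_{y\in\Omega}\big\{\langle z,y\rangle-\tfrac12\|y\|^2\big\},$$

of which $\Pi(z)$ is a subgradient. We recall two classical facts; see [6], [12, Chapter 6], and [23, Theorem 13.51].

- At almost every $z$, the projection is unique and has a symmetric positive semidefinite derivative $P(z)$, and
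$$p(z+h)=p(z)+\langle\Pi(z),h\rangle+\tfrac12h^TP(z)h+o(\|h\|^2). \tag{8}$$
- The distributional Hessian of $p$ is a positive semidefinite matrix measure whose absolutely continuous part has density $P$.

**Algorithm 3.1.** Let $\varepsilon>0$, $\delta>0$, and $\gamma\in(0,L]$ be given. Define

$$T=\big\lceil10^5(L/\gamma)^2\ln(3n)\big\rceil,\qquad \eta=\frac{\gamma}{1152L^2},\qquad \ell=1+\sqrt{2\ln(8T)},$$

$$\bar\delta=\min\Big\{\delta,\frac{\gamma}{600M\ell^2}\Big\},\qquad r=\frac{\bar\delta}{14\ell},\qquad \theta=\min\Big\{\frac{\varepsilon^2}{8L},\frac{\gamma r^2}{16}\Big\},$$

with $\bar\delta=\delta$ if $M=0$. Initialize $x\leftarrow x^0$.

**Step 1** Compute $g=\nabla F(x)$, $H=\nabla^2F(x)$, and $y=\Pi(x-g/L)$. If $\langle g,y-x\rangle+\frac L2\|y-x\|^2<-\theta$, set $x\leftarrow y$ and repeat Step 1. Otherwise, define

$$Q=I-\frac H{4L},\qquad z(u)=x+Qu-\frac g{4L},\qquad m(y)=\langle g,y-x\rangle+\tfrac12(y-x)^TH(y-x),$$

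$$\mathcal W(P)=4L\big[I+Q^2-(I+Q)(I+P)^{-1}(I+Q)\big].$$

**Step 2** For $t=1,\dots,T$:

&emsp;(a) Let $Z_t$ be the matrix $\exp(-\eta\sum_{i<t}B_i)$ divided by its trace. Draw independently a centered Gaussian vector $v_t$ with covariance $r^2Z_t$ and a number $s_t$ uniform in $[0,1]$.

&emsp;(b) Compute $y=\Pi(z(v_t))$. If $\|y-x\|\le\bar\delta$ and $m(y)\le-\gamma r^2/8$, set $x\leftarrow y$ and go to Step 1.

&emsp;(c) Set $z_t=z(\sqrt{s_t}\,v_t)$ and $B_t=H-\mathcal W(P(z_t))$.

**Step 3** If $\max_t\|v_t\|\le\ell r$ and $\frac1T\sum_tB_t\succeq-\frac78\gamma I$, stop and return $x$. Otherwise, repeat Step 2.

The trial points concentrate on directions in which the matrices collected so far show negative curvature. If these trials do not reduce the model, the new matrices cancel that curvature on average. The derivative $P(z_t)$ exists with probability one, and $F$ is accessed only at feasible points.

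Let $N=1+\Delta\big(\gamma^{-1}\delta^{-2}+M^2\gamma^{-3}\big)$. The notation $\widetilde O$ hides absolute constants and powers of $\ln(3n)$, $\ln(3L/\gamma)$, and $\ln(3N/\beta)$.

**Theorem 3.1** *Let $\Omega$ be any nonempty closed set, let* (7) *hold, and let $\Delta<\infty$. With probability one, Algorithm* 3.1 *returns an $(\varepsilon,\gamma,\delta)$-stationary point. For $\beta\in(0,1)$, with probability at least $1-\beta$, it uses*

$$\widetilde O\big(\Delta L\varepsilon^{-2}+N\big)$$

*evaluations of $\nabla F$ and $\nabla^2F$, and*

$$\widetilde O\big(\Delta L\varepsilon^{-2}+(L/\gamma)^2N\big)$$

*evaluations of $\Pi$ and $P$.*

For $\delta$ proportional to $\gamma$, the first bound is of order $\varepsilon^{-2}+\gamma^{-3}$ up to logarithms, as for classical unconstrained methods based on gradient and negative-curvature steps.

The proof rests on three lemmas. In all of them, $x$ is an iterate at which Step 2 is executed, and coordinates are translated so that $x=0$. Note that $\frac34I\preceq Q\preceq\frac54I$ and $H=4L(I-Q)$. Define the envelope

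$$\varphi(u)=\min_{y\in\Omega}\big\{m(y)+2L(y-u)^TQ(y-u)\big\}=2Lu^TQu-4L\,p(z(u)). \tag{9}$$

Expanding the square proves the second equality and shows that the minimum is attained at $\Pi(z(u))$.

**Lemma 3.1** *For every $u$, with $y=\Pi(z(u))$,*

$$-\theta-3L\|u\|^2\le\varphi(u)\le\tfrac52L\|u\|^2,\qquad\|y\|\le\tfrac{13}2\|u\|+\tfrac r2. \tag{10}$$

*If $\|u\|\le2\ell r$, then $\|y\|\le\bar\delta$, and $w=4L(y-z(u))$ satisfies $\|w-g\|\le5L\bar\delta$.*

*Proof* The upper bound on $\varphi$ follows from $0\in\Omega$. The projection in Step 1 minimizes $\langle g,\cdot\rangle+\frac L2\|\cdot\|^2$ over $\Omega$, and it was rejected. Thus this function is at least $-\theta$ on $\Omega$, and $m(y)\ge-\theta-L\|y\|^2$. Therefore,

$$\varphi(u)\ge-\theta-L\|y\|^2+\tfrac32L\|y-u\|^2=-\theta-3L\|u\|^2+\tfrac L2\|y-3u\|^2 .$$

This gives the lower bound, and also $\|y-3u\|^2\le11\|u\|^2+2\theta/L$. Since $2\theta/L\le r^2/8$, (10) follows. The last statement follows from (10) and $w-g=4L(y-Qu)$. □

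For a nonconvex set, the matrices $P(z)$ may be unbounded. The role of $\mathcal W$ is to turn them into bounded jets while preserving the inequality needed for descent.

**Lemma 3.2** *For every $P\succeq0$,*

$$\|\mathcal W(P)\|\le11L\qquad\text{and}\qquad4L(Q-QPQ)\preceq H-\mathcal W(P). \tag{11}$$

*If* (8) *holds at $z$ and $y=\Pi(z)$, then $\big(4L(y-z),\mathcal W(P(z))\big)\in\mathcal J(y)$.*

*Proof* From $0\preceq(I+P)^{-1}\preceq I$ we obtain $-8LQ\preceq\mathcal W(P)\preceq4L(I+Q^2)$, which proves the norm bound. For every $d$,

$$\frac{d^T\mathcal W(P)d}{4L}=\min_h\big\{\|d\|^2-2\langle h,d\rangle+h^TPh+\|h-Qd\|^2\big\}, \tag{12}$$

with minimizer $h=(I+P)^{-1}(I+Q)d$. The choice $h=Qd$ gives $\mathcal W(P)\preceq4L(I-2Q+QPQ)$, which is the second part of (11).

Now let $y+d\in\Omega$. We have $p(z+h)\ge\langle z+h,y+d\rangle-\frac12\|y+d\|^2$. Together with (8), this yields

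$$\langle y-z,d\rangle+\tfrac12\big(\|d\|^2-2\langle h,d\rangle+h^TP(z)h\big)\ge-o(\|h\|^2).$$

Take for $h$ the minimizer in (12), which is linear in $d$, and add $\frac12\|h-Qd\|^2$ to the left-hand side. □

**Lemma 3.3** *Conditionally on the past, each execution of Step* 2 *leads to a new iterate or to termination with probability at least $3/4$.*

*Proof* For the analysis, continue all $T$ rounds even if a trial point is accepted. Let $\mathbb E_t$ denote expectation conditional on everything before round $t$.

Put $B(u)=H-\mathcal W(P(z(u)))$, so that $\|B(u)\|\le12L$. The singular part of the Hessian of $p$ is positive semidefinite. Hence (9) and (11) give

$$\nabla^2\varphi\preceq B\quad\text{in the sense of distributions.}$$

Since $\varphi$ has quadratic growth and $B$ is bounded, a cutoff argument allows Gaussian densities as test functions. The density $k_s$ of $\sqrt s\,v_t$ satisfies the heat equation $\partial_sk_s=\frac{r^2}2\langle Z_t,\nabla^2k_s\rangle$. Consequently,

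$$\frac d{ds}\,\mathbb E_t\,\varphi(\sqrt s\,v_t)\le\frac{r^2}2\,\mathbb E_t\langle Z_t,B(\sqrt s\,v_t)\rangle .$$

Integrating over $(0,1]$ and using $\varphi(0)\le0$, we get

$$\mathbb E_tX_t\ge0,\qquad\text{where } X_t=\langle Z_t,B_t\rangle-2\varphi(v_t)/r^2. \tag{13}$$

By (10) and $\mathbb E_t\|v_t\|^4\le3r^4$,

$$(\mathbb E_tX_t^2)^{1/2}\le12L+L/8+6\sqrt3L\le24L.$$

Martingale differences are orthogonal, so Chebyshev's inequality shows that

$$\frac1T\sum_t(X_t-\mathbb E_tX_t)\ge-\frac\gamma4 \tag{14}$$

fails with probability at most $16(24L)^2/(T\gamma^2)\le1/8$. Gaussian concentration gives $\Pr(\|v_t\|>\ell r)\le e^{-(\ell-1)^2/2}=1/(8T)$. Thus, with probability at least $3/4$, both (14) and $\max_t\|v_t\|\le\ell r$ hold. Call such an execution *favorable*.

Consider a favorable execution in which no trial point is accepted. By Lemma 3.1, all trial points lie within $\bar\delta$ of $x$, so their model values exceed $-\gamma r^2/8$. By (9), $\varphi(v_t)>-\gamma r^2/8$. Then (13) and (14) give

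$$\frac1T\sum_t\langle Z_t,B_t\rangle\ge-\frac\gamma2. \tag{15}$$

We finish with the regret estimate of [5]. Let $S_t=\sum_{i\le t}B_i$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ and the bound $e^{-a}\le1-a+a^2$ for $|a|\le1$ give

$$\operatorname{tr}e^{-\eta S_t}\le\operatorname{tr}e^{-\eta S_{t-1}}\,\exp\big(-\eta\langle Z_t,B_t\rangle+144L^2\eta^2\big).$$

Multiplying these inequalities, we obtain

$$\lambda_{\min}(S_T/T)\ge\frac1T\sum_t\langle Z_t,B_t\rangle-144L^2\eta-\frac{\ln n}{\eta T}\ge\frac1T\sum_t\langle Z_t,B_t\rangle-\frac\gamma4. \tag{16}$$

By (15), the right-hand side is at least $-3\gamma/4$, so the algorithm stops. □

*Proof of Theorem 3.1* By (7), a move in Step 1 reduces $F$ by at least $\theta$. A move in Step 2 reduces it by at least

$$\gamma r^2/8-M\bar\delta^3/6\ge\gamma r^2/16\ge\theta.$$

Hence there are at most $\Delta/\theta=\widetilde O(\Delta L\varepsilon^{-2}+N)$ moves, and at most $N_2=16\Delta/(\gamma r^2)=\widetilde O(N)$ of them occur in Step 2. By Lemma 3.3, the algorithm stops with probability one.

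Let $R=\lceil2(N_2+1)+8\ln(2/\beta)\rceil$. By the Azuma–Hoeffding inequality, $R$ executions of Step 2 contain more than $R/2$ favorable ones, except with probability $e^{-R/8}\le\beta/2$. In that case the algorithm stops within $R$ executions. Each uses at most $2T$ oracle calls, which gives the stated bound.

At termination, (3) holds by Step 1. Condition (4) holds with $y_t=\Pi(z_t)$, $w_t=4L(y_t-z_t)$, $W_t=\mathcal W(P(z_t))$, and equal weights, by Lemmas 3.1 and 3.2 and the test in Step 3. □

The derivative of the projection can be dispensed with.

**Theorem 3.2** *Under the assumptions of Theorem* 3.1*, let $\beta\in(0,1)$. There is a variant of Algorithm* 3.1 *that accesses $\Omega$ only through $\Pi$ and that, with probability at least $1-\beta$, returns an $(\varepsilon,\gamma,\delta)$-stationary point after*

$$\widetilde O\big(\Delta L\varepsilon^{-2}+n^2(L/\gamma)^6N\big)$$

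*projections. The bound on the evaluations of $\nabla F$ and $\nabla^2F$ is unchanged.*

*Proof* Again let $x=0$. Let $\xi$ be a standard Gaussian vector, and put

$$\sigma=\frac{\gamma r}{1024L\sqrt n},\qquad p_\sigma(z)=\mathbb E\,p(z+\sigma\xi),\qquad P_\sigma=\nabla^2p_\sigma .$$

Integration by parts and the positivity of the singular part of the Hessian of $p$ give

$$P_\sigma(z)=\sigma^{-1}\,\mathbb E\big[\Pi(z+\sigma\xi)\,\xi^T\big]\succeq\mathbb E\,P(z+\sigma\xi). \tag{17}$$

The variant replaces $P(z_t)$ in Step 2(c) by a positive semidefinite estimate $\widehat P_t$ of $P_\sigma(z_t)$.

*The estimate.* Let $a=\gamma/(336L)$. If $\|v_t\|>\ell r$, take $\widehat P_t=0$; the test in Step 3 then fails in any case. Otherwise, (10) shows that one sample of $\sigma^{-1}\Pi(z_t+\sigma\xi)\xi^T$ has mean squared Frobenius norm $O(n^2\ell^2L^2/\gamma^2)$. The mean of $O(n^2\ell^2L^4/\gamma^4)$ samples is therefore within $a/3$ of $P_\sigma(z_t)$ with probability at least $3/4$.

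Compute $O(\ln(1/\beta'))$ independent means. Select one that is within $2a/3$ of more than half of them, or any one if none is, and project it onto the positive semidefinite cone. The error is at most $a$, except with probability $\beta'$. We use $\beta'=\beta/(4j^2)$ for the $j$th estimate. Then all these estimates are accurate, except with probability $\beta/2$.

The mapping $\mathcal W$ is $21L$-Lipschitz on the positive semidefinite cone. Thus an accurate estimate gives

$$\|B_t-B_t^\sigma\|\le\gamma/16,\qquad\text{where } B_t^\sigma=H-\mathcal W(P_\sigma(z_t)). \tag{18}$$

*Termination.* Let $\varphi_\sigma(u)=2Lu^TQu-4Lp_\sigma(z(u))$. Jensen's inequality gives $\varphi_\sigma(0)\le\varphi(0)\le0$, and (11) gives $\nabla^2\varphi_\sigma(u)\preceq H-\mathcal W(P_\sigma(z(u)))$. Hence (13) holds with $\varphi_\sigma$ and $B_t^\sigma$ in place of $\varphi$ and $B_t$. By the subgradient inequality, (10), and the Cauchy–Schwarz inequality,

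$$\mathbb E_t(\varphi-\varphi_\sigma)(v_t)\le4L\sigma\,\mathbb E_t\langle\Pi(z(v_t)+\sigma\xi),\xi\rangle\le32Lr\sigma\sqrt n=\gamma r^2/32 .$$

Redefine $X_t=\langle Z_t,B^\sigma_t\rangle-2\varphi(v_t)/r^2$. Then $\mathbb E_tX_t\ge-\gamma/16$, and the second-moment bound is unchanged. An execution is still favorable with conditional probability at least $3/4$.

With accurate estimates, the right-hand side of (15) becomes $-\gamma/2-\gamma/16-\gamma/16$. Inequality (16) then gives the test in Step 3. The counting argument of Theorem 3.1 applies and yields the stated bounds.

*Correctness.* Suppose that the variant stops with accurate estimates. Matrix inversion is decreasing and convex on positive definite matrices, so $\mathcal W$ is increasing and concave in the order $\preceq$. By (17), (18), and Step 3,

$$\frac1T\sum_t\mathbb E\,\mathcal W(P(z_t+\sigma\xi))\preceq\frac1T\sum_t\mathcal W(P_\sigma(z_t))\preceq H+\tfrac{15}{16}\gamma I .$$

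By Markov's inequality, the event $\sigma\|\xi\|\le3r/4$ fails with probability at most $2(\gamma/(1024L))^2$. Since $\|\mathcal W\|\le11L$, conditioning on this event changes the left-hand side by less than $\gamma/16$ in norm. On the event, $z_t+\sigma\xi=z(u)$ with $\|u\|\le2\ell r$, so Lemmas 3.1 and 3.2 apply. The mean of a bounded random matrix is a finite convex combination of its values. This proves (4), and (3) holds by Step 1. □

## 4 A second-order Augmented Lagrangian

Consider the problem

$$\text{Minimize } f(x)\ \text{ subject to } c(x)\in K,\ x\in\Omega_L, \tag{OP}$$

where $K=\{0\}^{\bar m}\times(-\infty,0]^{\bar p}$, the set $\Omega_L$ is nonempty and compact, and $f$ and $c$ have locally Lipschitz second derivatives on $\mathbb R^n$.

Slack variables make the subproblems twice differentiable. Fix $b>\max_{\Omega_L}\|c\|_\infty$, and let $K_b=\{s\in K:\|s\|_\infty\le b\}$ and $\Omega=\Omega_L\times K_b$. A projection onto $\Omega$ costs one projection onto $\Omega_L$. The outer iteration is the safeguarded scheme of [8].

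**Algorithm 4.1.** Let $\rho_1>0$, $\omega>1$, $\tau\in(0,1)$, a compact box $\Lambda$, and $\bar\lambda^1\in\Lambda$ be given. Initialize $k\leftarrow1$.

**Step 1** Find an $(\varepsilon_k,\gamma_k,\delta_k)$-stationary point $(x^k,s^k)$ over $\Omega$, with constant $\bar L\rho_k$, of

$$F_k(x,s)=f(x)+\frac{\rho_k}2\Big\|c(x)-s+\frac{\bar\lambda^k}{\rho_k}\Big\|^2 .$$

**Step 2** Set $\lambda^k=\bar\lambda^k+\rho_k(c(x^k)-s^k)$ and $\bar\lambda^{k+1}=\Pi_\Lambda(\lambda^k)$.

**Step 3** If $k=1$ or $\|c(x^k)-s^k\|\le\tau\|c(x^{k-1})-s^{k-1}\|$, set $\rho_{k+1}=\rho_k$. Otherwise, set $\rho_{k+1}=\omega\rho_k$. Set $k\leftarrow k+1$ and go to Step 1.

Here $\bar L$ is a constant such that every $F_k$ satisfies (7) with $L=M=\bar L\rho_k$. It exists by compactness, so Algorithm 3.1 can perform Step 1.

We recall that an AKKT point is a KKT point under the cone continuity property (CCP) [3].

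**Theorem 4.1** *Suppose that $\varepsilon_k\to0$, $\gamma_k\to0$, and $\rho_k\delta_k\to0$. Let $(x^*,s^*)$ be a limit point of the sequence generated by Algorithm* 4.1.

(a) *The point $(x^*,s^*)$ satisfies ASOC for the minimization of $\frac12\|c(x)-s\|^2$ over $\Omega$, and $s^*=\Pi_K(c(x^*))$.*

(b) *Suppose that $x^*$ is feasible and that $\Omega_L$ is described by finitely many equalities and inequalities with locally Lipschitz second derivatives. Then $x^*$ is an AKKT point of* (OP). *If the constraints of* (OP) *satisfy CCP and WCR at $x^*$, then $x^*$ satisfies WSOC.*

*Proof* Limits are taken along a subsequence converging to $(x^*,s^*)$.

(a) If $\{\rho_k\}$ is bounded, Step 3 gives $c(x^*)=s^*$, so the limit is a global minimizer. Otherwise, the gradient and Hessian of $F_k/\rho_k$ converge uniformly on $\Omega$ to those of $\frac12\|c(x)-s\|^2$. The point $(x^k,s^k)$ is $(\varepsilon_k/\rho_k,\gamma_k/\rho_k,\delta_k)$-stationary for $F_k/\rho_k$ with constant $\bar L$. In both cases Theorem 2.1 gives ASOC. Condition (1) in the variable $s$ gives $s^*=\Pi_{K_b}(c(x^*))=\Pi_K(c(x^*))$.

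(b) Now $s^*=c(x^*)$. By (5), there is a point $(y^k,t^k)$ at distance $O(\varepsilon_k/\rho_k)$ from $(x^k,s^k)$ that minimizes a separable quadratic over $\Omega$. The gradient of this quadratic at $(y^k,t^k)$ is within $\varepsilon_k$ of

$$\nabla F_k(x^k,s^k)=\big(\nabla f(x^k)+c'(x^k)^T\lambda^k,\ -\lambda^k\big).$$

The bound $b$ is inactive at $t^k$ for large $k$. Optimality in the slack variables therefore shows that $\lambda^k$ is within $\varepsilon_k$ of a vector $\tilde\lambda^k$ that is nonnegative on the inequalities and zero on those inactive at $x^*$.

Apply the AKKT condition at $y^k$ to the first block of the quadratic. It provides lower-level multipliers at a point $\tilde y^k$ with $\|\tilde y^k-y^k\|\le\varepsilon_k/\rho_k$ and residual at most $\varepsilon_k$. Since $\|\lambda^k\|=O(\rho_k)$, replacing $(x^k,\lambda^k)$ by $(\tilde y^k,\tilde\lambda^k)$ changes $\nabla f+c'^T\lambda$ by $O(\varepsilon_k)$. Thus $x^*$ is an AKKT point, and under CCP it is a KKT point.

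Let $d$ be orthogonal to the gradients at $x^*$ of all active constraints of (OP). Construct $V$ from these constraints as in Theorem 2.2(b). By WCR, $V$ has a Lipschitz derivative near $x^*$. Consider the field

$$\widetilde V(x,s)=\big(V(x),\,c'(x)V(x)\big).$$

It preserves $c(x)-s$, the active lower-level constraints, and the slacks of the active upper-level constraints. Hence it is tangent to $\Omega$ near $(x^*,s^*)$, and $\widetilde V^2F_k=V^2f$. Since $\|\nabla F_k\|=O(\rho_k)$ on $\Omega$, Lemma 2.1(b) gives

$$V^2f(x^k)\ge-O(\gamma_k+\rho_k\delta_k).$$

Therefore $V^2f(x^*)\ge0$. As in Theorem 2.2(b), this number is the Hessian of the Lagrangian evaluated in the direction $d$. □

The assumptions of part (b) hold when all constraints are affine and, more generally, under the relaxed constant rank constraint qualification. They allow unbounded sets of multipliers. The description of $\Omega_L$ appears in the conclusion, but the algorithm never uses it.

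## 5 Discussion and illustrative examples

### 5.1 Dealing with polyhedral, semidefinite, and rank constraints

**Example 1** Let $\Omega=\{x:\langle a_i,x\rangle\le b_i\ \text{for all } i\}$ be a polyhedron with $\|a_i\|=1$. Let $x$ be $(\varepsilon,\gamma,\delta)$-stationary with $\varepsilon\le2L\delta$, and call a constraint nearly active if its slack at $x$ is at most $\delta$.

By (5), there are multipliers $\mu_i\ge0$, supported on nearly active constraints, with $\|\nabla F(x)+\sum_i\mu_ia_i\|\le\varepsilon$. If $d$ is orthogonal to the nearly active normals, then $\pm d$ are feasible directions at every point $y_i$ of (4). Hence $d^T\nabla^2F(x)d\ge-\gamma\|d\|^2$. This is the stopping criterion (16)–(19) of [8]. The number of oracle calls is independent of the number of inequalities and of their conditioning.

**Example 2** Let $\Omega$ be the positive semidefinite cone, and let $X^*$ satisfy ASOC. Use a basis in which the only nonzero block of $X^*$ is a nonsingular block $X^*_{11}$. Near $X^*$, feasibility means $X_{22}-X_{21}X_{11}^{-1}X_{12}\succeq0$, and this Schur complement is a submersion. Condition (1) provides the multiplier, and Theorem 2.2(b) gives

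$$\nabla^2F(X^*)[D,D]+2\big\langle\nabla F(X^*),D(X^*)^\dagger D\big\rangle\ge0\quad\text{whenever } D_{22}=0,$$

where $\dagger$ denotes the pseudoinverse. This is the weak second-order condition with its curvature term, and strict complementarity is not assumed. The same argument applies to matrices of bounded rank, because the rank is determined locally by a Schur complement.

### 5.2 The average cannot be avoided

It is natural to ask whether a single jet could replace the average in (4). Let $\varepsilon_0=10^{-5}$. Call $y\in\Omega$ *purely stationary* if there is $(w,W)\in\mathcal J(y)$ with

$$\|w-\nabla F(y)\|\le\varepsilon_0\qquad\text{and}\qquad W\preceq\nabla^2F(y)+\varepsilon_0I. \tag{19}$$

We consider $F(x)=-\frac12\|x\|^2$, for which $L=1$ and $M=0$. If (4) holds with one term, $\gamma\le10^{-5}$, and $\delta\le10^{-6}$, then $x$ is within $\delta$ of a purely stationary point.

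**Theorem 5.1** *Let $n\ge2$ and $F(x)=-\frac12\|x\|^2$. Consider any randomized algorithm that makes at most $q$ queries, each returning the projection of a point and, if it exists, the derivative of the projection there. There is a compact convex set $\Omega$, containing the unit ball and contained in the ball of radius $2$, on which the algorithm returns a point within $1/10$ of a purely stationary point with probability at most $24(q+1)^22^{-n}$.*

On these sets, Algorithm 3.1 attains any fixed tolerances with a number of queries that is polylogarithmic in $n$.

*Proof* We attach to the unit ball a hierarchy of arcs along which $F$ is strictly concave. Each arc leads to a larger one, and we show that, with high probability, a query reveals at most one further level.

*Construction.* Let $\kappa=1/24$, $A=\kappa^2/8$, and $s_j=2^{-j}$. Distances on the unit sphere are angles, denoted by $\angle$. For each $j\ge0$, take a maximal $s_j$-separated subset of the sphere and apply to it a uniformly distributed orthogonal matrix $O_j$, independently for each $j$. Call the result $\mathcal N_j$. Every point of the sphere is within $s_j$ of $\mathcal N_j$.

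For $j\ge1$ and $a\in\mathcal N_j$, let $b$ be the nearest point of $\mathcal N_{j-1}$, which is almost surely unique. Let $\omega_a$ be the constant-speed geodesic with $\omega_a(0)=a$ and $\omega_a(1)=b$ whose speed is $\angle(a,b)\le2s_j$. Define an *arc of level $j$* by

$$c_a(\tau)=\big(1+As_j^2(1+\tau)^2\big)\,\omega_a(\tau),\qquad\tau\in[-1,1].$$

The endpoint $c_a(-1)$ lies on the sphere. If $j\ge2$, the other endpoint is $c_a(1)=c_b(0)$. If $j=1$, it is one of the points $(1+A)b$ with $b\in\mathcal N_0$, which we call *roots*. Points on arcs of level $j$ have norm at most $1+(\kappa s_j)^2/2$.

The union of the unit ball and all arcs of level greater than $J$ is compact. Let $\Omega_J$ be its convex hull, and let $\Omega=\Omega_0$. The set $\Omega_J$ depends only on $O_J,O_{J+1},\dots$, while the arcs of level at most $J$ depend only on $O_0,\dots,O_J$.

*Only roots can be purely stationary.* Let (19) hold at $y$, and put $e=w+y$, so that $\|e\|\le\varepsilon_0$. As $y'\to y$ in $\Omega$,

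$$\psi(y'):=-\tfrac12\big(\|y'\|^2-\|y\|^2\big)+\langle e,y'-y\rangle+\tfrac{\varepsilon_0}2\|y'-y\|^2\ge-o(\|y'-y\|^2). \tag{20}$$

The function $\psi$ is strongly concave and vanishes at $y$, so $y$ is not interior to a segment of $\Omega$. Thus $y$ is an extreme point. If it is not a root, two cases remain.

Suppose first that $y=c_a(\tau)$ with $|\tau|<1$, on an arc of level $j$. Direct differentiation gives

$$\big(\tfrac12\|c_a\|^2\big)''\ge2As_j^2,\qquad\|c_a''\|\le5s_j^2,\qquad\|c_a'\|^2\le5s_j^2 .$$

Hence $(\psi\circ c_a)''(\tau)\le(-2A+10\varepsilon_0)s_j^2<0$, which contradicts (20).

Suppose now that $\|y\|=1$. Since $\Omega$ contains the sphere, (20) forces $e=\mu y$ with $|\mu|\le\varepsilon_0$. Then

$$\psi(y')=-\tfrac{1-\mu}2\big(\|y'\|^2-1\big)+\tfrac{\varepsilon_0-\mu}2\|y'-y\|^2 .$$

Choose $a_j\in\mathcal N_j$ within $s_j$ of $y$, and let $y_j=c_{a_j}(0)$. We have $\|y_j\|^2-1\ge2As_j^2$ and $\|y_j-y\|^2\le2s_j^2$. Therefore $\psi(y_j)\le-As_j^2/2$, which again contradicts (20).

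*Safe queries reveal only small arcs.* Call $z$ *$J$-safe* if $z=0$, or if $\angle(z,c_a(\tau))>2\kappa s_j$ for every point of every arc of level $j\le J$. We claim that $\Pi_\Omega(z)=\Pi_{\Omega_J}(z)$ for such $z$. This is clear if $z\in\Omega_J$.

Otherwise, let $y=\Pi_{\Omega_J}(z)$ and $\nu=(z-y)/\|z-y\|$. Since $\Omega_J$ contains the unit ball, $\langle\nu,y\rangle\ge1$. The inequality $\sec\alpha\ge1+\alpha^2/2$ on $[0,\pi/2)$ gives the implication

$$\langle\nu,y'\rangle\ge1\ \text{ and }\ \|y'\|\le1+\alpha^2/2\quad\Longrightarrow\quad\angle(\nu,y')\le\alpha. \tag{21}$$

Thus $\angle(\nu,z)\le\angle(\nu,y)\le\kappa s_{J+1}$. A point $y'$ on an arc of level $j\le J$ then satisfies $\angle(\nu,y')>\kappa s_j$, and (21) gives $\langle\nu,y'\rangle<1\le\langle\nu,y\rangle$. So $\nu$ is also normal to $\Omega$ at $y$, which proves the claim.

Safety is an open condition at $z\ne0$, and both projections are the identity near $0$. Hence the two projections agree in a neighborhood of every $J$-safe point, and the information on derivatives agrees as well.

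*A fixed query is almost always safe.* Let $\operatorname{cap}(\alpha)$ be the normalized measure of a spherical cap of radius $\alpha$. It is proportional to $\int_0^\alpha\sin^{n-2}t\,dt$. Since $\sin(t/4)\le\frac12\sin t$ for $0\le t\le\frac12$, we have $\operatorname{cap}(s_j/8)\le2^{-n}\operatorname{cap}(s_j/2)$. Separation gives $|\mathcal N_j|\operatorname{cap}(s_j/2)\le1$. Therefore,

$$|\mathcal N_j|\operatorname{cap}(s_j/8)\le2^{-n}. \tag{22}$$

Each curve $\omega_a([-1,1])$ of level $j$ has length at most $4s_j$. Cutting it into 48 equal pieces shows that its $2\kappa s_j$-neighborhood is covered by 48 caps of radius $s_j/8$. The law of the construction is rotation invariant. By (22), a fixed point fails to be $J$-safe with probability at most $48J\,2^{-n}$.

Similarly, a point within $1/10$ of a root makes an angle less than $1/8$ with $\mathcal N_0$. By (22), a fixed point has this property with probability at most $2^{-n}$.

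*Adaptive queries.* Run the algorithm in a simulation in which the $i$th query is answered using $\Omega_{J_i}$, where $J_i=q+1-i$. The $i$th query depends only on the internal randomness and on the matrices $O_j$ with $j\ge J_i+1$. It is therefore independent of the arcs of level at most $J_i$. Likewise, the output is independent of $O_0$.

If the $i$th simulated query is $J_i$-safe for every $i$, the simulation coincides with the actual run on $\Omega$. Hence the actual output is within $1/10$ of a root with probability at most

$$\Big(48\sum_{i=1}^qJ_i+1\Big)2^{-n}\le24(q+1)^22^{-n}.$$

This probability is an average over $\Omega$, so the bound holds for at least one realization. □

## 6 Conclusions

The second-order theory of [8] allows arbitrary lower-level constraints but leaves the inner solver to be supplied. We have shown that exact projections suffice to build one. Under Lipschitz assumptions on the objective function, averaged second-order stationarity has polynomial oracle complexity, uniformly over all closed sets. The same condition without the average has exponential oracle complexity, even over convex bodies.

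Some limitations remain. We do not claim that the averaged condition implies AKKT2 in the absence of a constraint qualification. The bounds count oracle calls, and a projection onto a nonconvex set may itself be expensive. The constants were chosen to simplify the proofs, and no numerical performance is claimed. It would be useful to know whether the factor $(L/\gamma)^2$ in Theorem 3.1 can be reduced, and whether a polylogarithmic dependence on the dimension is possible without derivatives of the projection.

## References

1. Andreani, R., Birgin, E.G., Martínez, J.M., Schuverdt, M.L.: Second-order negative-curvature methods for box-constrained and general constrained optimization. Comput. Optim. Appl. **45**, 209–236 (2010)
2. Andreani, R., Haeser, G., Ramos, A., Silva, P.J.S.: A second-order sequential optimality condition associated to the convergence of optimization algorithms. IMA J. Numer. Anal. **37**, 1902–1929 (2017)
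3. Andreani, R., Martínez, J.M., Ramos, A., Silva, P.J.S.: A cone-continuity constraint qualification and algorithmic consequences. SIAM J. Optim. **26**, 96–110 (2016)
4. Andreani, R., Martínez, J.M., Schuverdt, M.L.: On second-order optimality conditions for nonlinear programming. Optimization **56**, 529–542 (2007)
5. Arora, S., Kale, S.: A combinatorial, primal-dual approach to semidefinite programs. J. ACM **63**(2) (2016)
6. Asplund, E.: Differentiability of the metric projection in finite-dimensional Euclidean space. Proc. Am. Math. Soc. **38**, 218–219 (1973)
7. Avdiukhin, D., Yaroslavtsev, G.: HOUDINI: escaping from moderately constrained saddles. arXiv:2205.13753
8. Birgin, E.G., Haeser, G., Ramos, A.: Augmented Lagrangians with constrained subproblems and convergence to second-order stationary points. Comput. Optim. Appl. **69**, 51–75 (2018)
9. Boumal, N., Absil, P.-A., Cartis, C.: Global rates of convergence for nonconvex optimization on manifolds. IMA J. Numer. Anal. **39**, 1–33 (2019)
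10. Crandall, M.G., Ishii, H., Lions, P.-L.: User's guide to viscosity solutions of second order partial differential equations. Bull. Am. Math. Soc. **27**, 1–67 (1992)
11. Davis, D., Díaz, M., Drusvyatskiy, D.: Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. arXiv:2106.09815
12. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
13. Guan, J., So, A.M.-C.: On the hardness of deterministic second-order optimization of functions with Lipschitz gradients. arXiv:2607.24120
14. He, C., Lu, Z.: A Newton-CG based barrier method for finding a second-order stationary point of nonconvex conic optimization with complexity guarantees. SIAM J. Optim. **33** (2023)
15. Jia, X., Kanzow, C., Mehlitz, P., Wachsmuth, G.: An augmented Lagrangian method for optimization problems with structured geometric constraints. Math. Program. **199**, 1365–1415 (2023)
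16. Kornowski, G., Shamir, O.: Oracle complexity in nonsmooth nonconvex optimization. J. Mach. Learn. Res. **23** (2022)
17. Lu, S., Razaviyayn, M., Yang, B., Huang, K., Hong, M.: Finding second-order stationary points efficiently in smooth nonconvex linearly constrained optimization problems. In: Advances in Neural Information Processing Systems 33 (2020)
18. Martínez, J.M., Santos, S.A.: A trust-region strategy for minimization on arbitrary domains. Math. Program. **68**, 267–301 (1995)
19. Mokhtari, A., Ozdaglar, A., Jadbabaie, A.: Escaping saddle points in constrained optimization. arXiv:1809.02162
20. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
21. Nouiehed, M., Lee, J.D., Razaviyayn, M.: Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024
22. Olikier, G., Waldspurger, I.: Projected gradient descent accumulates at Bouligand stationary points. SIAM J. Optim. **35** (2025)
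23. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
24. Themelis, A., Stella, L., Patrinos, P.: Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. SIAM J. Optim. **28**, 2274–2303 (2018)
25. Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A.: Complexity of finding stationary points of nonconvex nonsmooth functions. In: Proceedings of the 37th International Conference on Machine Learning (2020)
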